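# A Direct Proof of the Dimension Barrier for Sparse Linear Models with Shuffled Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tuo, Ding, Ma and Wang (2026) showed that non-interactive protocols with robust $(\epsilon,\delta)$-shuffled differential privacy have $\ell_2$ error $\Omega(\sqrt{dk}/(n\epsilon))$ in $k$-sparse linear regression with $d$ covariates and $n$ users. Their proof converts the protocol into a pan-private streaming algorithm and approximates its internal states by purely private ones. We give a proof of about one page that needs neither step and invokes no earlier theorem on privacy. Most records of the hard distribution can be treated as uniform noise, and the messages of their holders already hide any one other record. The same two lemmas give a stronger bound, $\Omega(d\sqrt k/(n\epsilon))$, when the covariance is unknown, $k\ge2$ and $n\epsilon=\Omega(kd)$.

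## 1 Introduction

Differential privacy (DP) limits what an analysis reveals about any one participant (Dwork et al., 2006). Its cost depends on whom the participants trust. In the central model they give their records to a curator. In the local model each message must be private by itself. In shuffled differential privacy (SDP) the messages are pooled anonymously, and only the pool must be private (Cheu et al., 2019; Erlingsson et al., 2019).

Sparse linear regression separates the first two models. The error depends logarithmically on the dimension $d$ under central DP (Cai et al., 2021), and polynomially under local DP (Wang & Xu, 2020; Zhu et al., 2024). Theorem 1 of Zhang et al. (2026), the subject of this paper, shows that a polynomial dependence persists for non-interactive SDP protocols that tolerate dropouts. Its proof is carried out in a fourth model, pan-privacy. Can the bound be obtained straight from the definition of SDP?

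**Table 1:** The steps of the two proofs.

| Task | Zhang et al. (2026) | This paper |
|---|---|---|
| Use robustness | Cited simulation by a pan-private algorithm, then rescaling, projection and an $e^{-\Omega(n)}$ error term | Condition on which users hold uniform records |
| Bound the effect of one record | Cited conversion from approximate to pure DP, likelihood ratios of states, Bessel's inequality | The variance of one statistic |
| Pass to $n$ records | Hybrid over stream prefixes and states | Hybrid over the users who carry the sign |
| Pass to the $\ell_2$ error | Random sparsity, a truncated error count, reweighting of the prior | One random coordinate of a support of fixed size |

We show that it can. There are two contributions.

- We give a short, self-contained proof of the $\Omega(\sqrt{dk}/(n\epsilon))$ bound on the same family of distributions (Theorem 1). It has explicit constants and allows any fixed fraction of dropouts. Table 1 lists the steps it replaces.
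- With no further privacy argument, we obtain $\Omega(d\sqrt k/(n\epsilon))$ for unknown covariance (Theorem 2). As a consequence, the original bound, capped at a constant, holds over the model class for every sample size (Corollary 1).

The algorithms and the user-level results of Zhang et al. are separate from this theorem and are not treated here.

## 2 Related Work

Balcer et al. (2021) introduced the reduction from robust SDP to pan-privacy, which pads the input with dummy users. Cheu & Ullman (2021) extended it to general distributional problems by diluting the data with a fixed distribution. They combined it with a hybrid argument to prove lower bounds for selection, parity learning and 1-sparse mean estimation. Nissim & Yan (2021) and Zhang et al. (2026) follow this route, and we know of no other proof of the regression bound. Padding, dilution, the hybrid argument and the use of orthogonal perturbations all come from this line of work. Our proof finds the padding inside the sample, so no streaming algorithm has to be built. This step also resembles the privacy blanket of Balle et al. (2019), which decomposes the law of a message where we decompose the law of a record.

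Our bound for one record is a tracing argument (Bun et al., 2014; Dwork et al., 2015). Its treatment of positive and negative parts is standard. It appears in the score attack of Cai et al. (2023), and Zhang et al. use it for their central user-level bound. The reduction from estimation to testing one sign is Assouad's method (see Yu, 1997). Theorem 2 encodes a regression coefficient in a covariance, a device that Auddy et al. (2026) also use in vertical federated regression.

## 3 Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$ and let $e_i$ be the $i$-th basis vector. Records $w=(x,y)$ lie in $\mathcal W=\{\pm1\}^d\times\{\pm1\}$, and $U$ is the uniform distribution on $\mathcal W$. We identify a distribution on $\mathcal W$ with its density relative to $U$. Total variation distance is written $d_{TV}$. We put $\bar\epsilon=\sinh\epsilon$, so that $\bar\epsilon=O(\epsilon)$ when $\epsilon=O(1)$.

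### 3.1 Differential Privacy

**Definition 1 (Differential Privacy).** A randomized map $K$ is $(\epsilon,\delta)$-DP if $\mathbb P[K(Z)\in E]\le e^\epsilon\,\mathbb P[K(Z')\in E]+\delta$ for all events $E$ and all inputs $Z,Z'$ that differ in one record.

In a non-interactive shuffled protocol, each of the $n$ users independently turns their record into messages. The *view* is the list of all messages in uniformly random order. The estimate $\hat\theta$ is a randomized function of the view. We write $\mathcal V(p)$ for the law of the view when the records are i.i.d. from $p$.

**Definition 2 (Robust SDP; Balcer et al., 2021).** Let $\tau\in(0,1)$. A protocol satisfies $\tau$-robust $(\epsilon,\delta)$-SDP if, for every set of at least $(1-\tau)n$ users, the shuffled messages of those users are an $(\epsilon,\delta)$-DP function of their records.

Here $\tau$ is the fraction of users who may drop out. Zhang et al. take $\tau=2/3$. Asymptotic statements below treat $\tau$ as a constant.

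### 3.2 Problem Setup

For $1\le k\le d$, the parameter space is
$$\widetilde\Theta_k=\{\theta\in\mathbb R^d:\|\theta\|_0\le k,\ \|\theta\|_1\le1\}.$$
Shrinking the model class only strengthens a lower bound, so we work in the following class of distributions on $\mathcal W$.

**Assumption 1 (Binary Sparse Linear Model).** We have $\mathbb E[y\mid x]=\langle\theta,x\rangle$ for some $\theta\in\widetilde\Theta_k$. The covariate $x$ has mean zero and density at most $2$ relative to the uniform law on $\{\pm1\}^d$. Its covariance satisfies $\|\Sigma v\|_\infty\ge\frac12\|v\|_\infty$ for all $v$.

These distributions satisfy Assumptions 1–3 of Zhang et al. with absolute constants. Indeed, the data are bounded, and the noise $y-\langle\theta,x\rangle$ is conditionally centered and at most $2$ in absolute value. The vector $\Sigma^{-1/2}x$ is sub-Gaussian because $x$ has density at most $2$ and $\lambda_{\min}(\Sigma)\ge1/2$.

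## 4 Revisiting the Limitations of Non-interactive SDP

We use the same family of data distributions as Zhang et al.

**Definition 3 (Hard Distribution).** For $\theta\in\widetilde\Theta_k$, let $q_\theta(x,y)=1+y\langle\theta,x\rangle$.

Under $q_\theta$, the covariate is uniform and $\mathbb E[y\mid x]=\langle\theta,x\rangle$. So Assumption 1 holds with identity covariance.

**Theorem 1.** *Every non-interactive $\tau$-robust $(\epsilon,\delta)$-SDP protocol satisfies*
$$\sup_{\theta\in\widetilde\Theta_k}\mathbb E_{q_\theta}\|\hat\theta-\theta\|_2\ \ge\ \frac{\sqrt k}{12L},\qquad L=\frac{n\bar\epsilon}{\sqrt d}+n\delta+\frac k\tau .$$
*In particular, if $\epsilon=O(1)$, $\delta=O(1/n)$ and $n\epsilon=\Omega(k\sqrt d)$, the error is $\Omega\big(\sqrt{dk}/(n\epsilon)\big)$.*

The condition $n\epsilon=\Omega(k\sqrt d)$ is not displayed in the theorem of Zhang et al., but their proof uses it. It is their requirement $\nu\le1/\sqrt k$ on the target error, which keeps the hard instances in $\widetilde\Theta_k$. Some qualification is necessary, since $\hat\theta=0$ always has error at most $1$. Corollary 1 removes the condition and keeps only this cap.

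The idea of the proof is the following. Suppose that we want the sign of a coefficient $\theta_i=\pm\gamma$. The distribution $q_\theta$ is a mixture in which about $n\gamma$ users hold a record with $y=\pm x_i$, and most users hold a uniform record. By robustness, the messages of the uniform users hide any one further record, through a channel that does not depend on $i$. On average over $i$, such a channel reveals the sign with advantage $O(\epsilon/\sqrt d+\delta)$. The total advantage is therefore small until $\gamma$ reaches the order $\sqrt d/(n\epsilon)$. Appendix A gives the complete proof.

## 5 Strengthening the Theoretical Barrier

The argument never examines the remaining users, who hold neither a uniform record nor the sign. Their records may even depend on the hidden location. This lets us hide a coefficient among order $d^2$ entries of the covariance matrix.

**Theorem 2.** *Let $k\ge2$. For every non-interactive $\tau$-robust $(\epsilon,\delta)$-SDP protocol, there is a distribution satisfying Assumption 1 under which*
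$$\mathbb E\|\hat\theta-\theta\|_2\ \ge\ \frac{\tau\sqrt k}{333L'},\qquad L'=\frac{n\bar\epsilon}{d}+n\delta+\frac k\tau .$$
*In particular, if $\epsilon=O(1)$, $\delta=O(1/n)$ and $n\epsilon=\Omega(kd)$, the error is $\Omega\big(d\sqrt k/(n\epsilon)\big)$.*

Zhang et al. give the upper bound $\widetilde O(\sqrt{k/n}+d\sqrt k/(n\epsilon))$ and leave open the factor $\sqrt d$ between its privacy term and their lower bound. Theorem 2 raises the lower bound to the order of that term. Their upper bound assumes $n\gtrsim d^2/\epsilon^2$, where $\sqrt{k/n}$ is already at least as large. We do not claim a matching upper bound for smaller $n$.

**Corollary 1.** *Let $\epsilon=O(1)$ and $\delta=O(1/n)$. For all $n$ and all $1\le k\le d$, every non-interactive robust $(\epsilon,\delta)$-SDP protocol has worst-case expected $\ell_2$ error*
$$\Omega\Big(\min\Big\{1,\frac{\sqrt{dk}}{n\epsilon}\Big\}\Big)$$
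*over the distributions satisfying Assumption 1.*

Both statements are proved in Appendix B. The proof of Theorem 1 uses neither.

## 6 Conclusion

We derived the dimension barrier for non-interactive robust SDP from a mixture decomposition and one variance computation. The argument stays in the shuffled model and handles $\delta$ directly. For unknown covariance, it also improves the lower bound by a factor of $\sqrt d$.

## References

- A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
- V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021. arXiv:2004.09481.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
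- T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics* 49(5), 2021.
- T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.
- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021. arXiv:2009.08000.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.
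- K. Nissim, C. Yan. The sample complexity of distribution-free parity learning in the robust shuffle model. arXiv:2103.15690, 2021.
- D. Wang, J. Xu. On sparse linear regression in the local differential privacy model. *IEEE Transactions on Information Theory* 67(2), 2020.
- B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, Springer, 1997.
- Y. Zhang, J. Tuo, M. Ding, Y. Ma, D. Wang. On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822, 2026.
- L. Zhu, M. Ding, V. Aggarwal, J. Xu, D. Wang. Improved analysis of sparse linear regression in local differential privacy model. *ICLR*, 2024.

## A Omitted Proofs in Section 4

In both lemmas, $h_1,\dots,h_D:\mathcal W\to[-1,1]$ satisfy $\mathbb E_U[h_i]=0$ and $\mathbb E_U[h_ih_j]=0$ for $i\ne j$. We set
$$\alpha=\frac{\bar\epsilon}{\sqrt D}+2\delta .$$

**Lemma 1 (One Record).** *Let $K$ be an $(\epsilon,\delta)$-DP map of a single record, and let $K(p)$ be its output law on a record drawn from $p$. Then*
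$$\frac1D\sum_{i=1}^D d_{TV}\big(K(1+h_i),K(1-h_i)\big)\le\alpha .$$

*Proof.* Let $W,W'\sim U$ be independent. The $i$-th distance equals $\mathbb E[f_i(K(W))\,h_i(W)]$, where $f_i$ is an optimal $\pm1$-valued test. So the left side is $\mathbb EA$, where
$$A=\frac1D\sum_i f_i(K(W))\,h_i(W),\qquad A'=\frac1D\sum_i f_i(K(W'))\,h_i(W).$$
Both variables lie in $[-1,1]$. Since $K(W')$ is independent of $W$, the conditions on the $h_i$ give $\mathbb EA'=0$ and $\mathbb E[A'^2]\le1/D$. Hence the positive and negative parts of $A'$ satisfy $\mathbb EA'_+=\mathbb EA'_-\le1/(2\sqrt D)$.

Privacy, applied conditionally on $(W,W')$, gives
$$\mathbb P[A>t]\le e^{\epsilon}\,\mathbb P[A'>t]+\delta,\qquad \mathbb P[A<-t]\ge e^{-\epsilon}\,\mathbb P[A'<-t]-\delta .$$
Subtracting and integrating over $t\in[0,1]$ yields $\mathbb EA\le(e^\epsilon-e^{-\epsilon})\,\mathbb EA'_++2\delta\le\alpha$. ∎

**Lemma 2 (All Records).** *Let $\beta,\gamma\ge0$ with $\beta+\gamma\le1$, and let $b_1,\dots,b_D$ be densities with $b_i\ge1-\beta$. Every non-interactive $\tau$-robust $(\epsilon,\delta)$-SDP protocol satisfies*
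$$\frac1D\sum_{i=1}^D d_{TV}\big(\mathcal V(b_i+\gamma h_i),\mathcal V(b_i-\gamma h_i)\big)\le n\gamma\alpha+\frac{\beta+\gamma}{\tau}.$$

*Proof.* Write
$$b_i\pm\gamma h_i=\underbrace{(1-\beta-\gamma)}_{\text{uniform}}+\underbrace{\gamma(1\pm h_i)}_{\text{signal}}+\underbrace{(b_i-1+\beta)}_{\text{other}} .$$
The three terms are nonnegative, with masses $1-\beta-\gamma$, $\gamma$ and $\beta$. So each user may first draw one of three types, and then a record from the corresponding normalized term. The law of the types depends neither on $i$ nor on the sign. By convexity of $d_{TV}$, we may bound the average distance for fixed types and then take the expectation.

By Markov's inequality, the probability that more than $\tau n$ users are not of uniform type is at most $(\beta+\gamma)/\tau$. In that case we bound the distance by $1$.

Otherwise, switch the $N$ signal users from $1+h_i$ to $1-h_i$, one at a time in a fixed order. For one switch, let $K(w)$ be the shuffled messages of the switched user, holding $w$, and of all uniform users, holding independent records from $U$. These are at least $(1-\tau)n$ users. So $K$ is a mixture of $(\epsilon,\delta)$-DP maps and is itself $(\epsilon,\delta)$-DP. Moreover, **$K$ does not depend on $i$**.

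The full view is obtained from the output of $K$ by adding the remaining users' messages and reshuffling. For each $i$, those messages are independent of the output of $K$ and have the same law before and after the switch. Adding them cannot increase the distance. By Lemma 1, each switch therefore costs at most $\alpha$ on average over $i$. The total is at most $N\alpha$, and $\mathbb EN=n\gamma$. ∎

**Proof of Theorem 1.** We use the two-point inequality. For laws $P_+,P_-$ of the view, a real statistic $T$ and $c>0$,
$$\tfrac12\mathbb E_{P_+}|T-c|+\tfrac12\mathbb E_{P_-}|T+c|\ \ge\ c\,\big(1-d_{TV}(P_+,P_-)\big).\tag{1}$$
This follows by integrating $|T-c|+|T+c|\ge2c$ against $\min(P_+,P_-)$.

Let $\ell=\lceil k/2\rceil$ and $\gamma=1/(4L)$, so that $\ell\gamma\le1/4$. Draw $\theta\in\widetilde\Theta_k$ by placing independent uniform values $\pm\gamma$ on a uniformly random set of $\ell$ coordinates. Let $I$ be a uniformly random element of that set. By Cauchy–Schwarz,
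$$\mathbb E\|\hat\theta-\theta\|_2\ge\sqrt\ell\;\mathbb E|\hat\theta_I-\theta_I|.\tag{2}$$

Condition on $\theta'=\theta-\theta_Ie_I$. Then $I$ is uniform over the $D=d-\ell+1\ge d/2$ zero coordinates of $\theta'$. The sign of $\theta_I$ is uniform and independent of $I$, and $q_\theta=q_{\theta'}\pm\gamma\,yx_I$.

Apply Lemma 2 to these coordinates, with $h_i=yx_i$, $b_i=q_{\theta'}$ and $\beta=(\ell-1)\gamma$. The distance between the views under the two signs, averaged over $I$, is at most
$$n\gamma\Big(\frac{\sqrt2\,\bar\epsilon}{\sqrt d}+2\delta\Big)+\frac{\ell\gamma}{\tau}\le2\gamma L=\frac12 .$$
By (1), $\mathbb E|\hat\theta_I-\theta_I|\ge\gamma/2$. By (2), the average risk, and hence the worst-case risk, is at least $\sqrt\ell/(8L)\ge\sqrt k/(12L)$. Under the asymptotic conditions of the theorem, $L=O(n\epsilon/\sqrt d)$. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 2

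Let $\ell=\lfloor k/2\rfloor$, $a=\tau/4$ and $\gamma=1/(24L')$. Then $k/3\le\ell\le k-1$ and $k\gamma\le1/24$. Draw $J$ uniformly from $[d]$. Draw $u$ by placing independent uniform values $\pm\gamma$ on a uniformly random set of $\ell$ coordinates other than $J$. Put
$$\theta=a(e_J+u)\in\widetilde\Theta_k .$$
Give $x$ the density $1-x_J\langle u,x\rangle$, and let $y\in\{\pm1\}$ have conditional mean $\langle\theta,x\rangle$.

The density of $x$ is even and at most $2$. Its covariance is the identity minus $e_Ju^\top+ue_J^\top$, a matrix whose absolute row sums are at most $\|u\|_1\le1/2$. So Assumption 1 holds. The joint density is
$$p(x,y)=\big(1-x_J\langle u,x\rangle\big)\big(1+y\langle\theta,x\rangle\big)=1-x_J\langle u,x\rangle+a\,yx_J\big(1-\langle u,x\rangle^2\big).$$

Let $I$ be a uniformly random element of the support of $u$. Then (2) holds, and $\theta_I=\pm a\gamma$. Condition on $u'=u-u_Ie_I$ and on whether $I<J$. The pair $(I,J)$ is now uniform over
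$$D=\binom{d-\ell+1}{2}\ge\frac{d^2}{8}$$
values, one for each unordered pair of zero coordinates of $u'$. The sign of $u_I$ is uniform and independent of the pair.

Write $z=\langle u',x\rangle$, so that $|z|\le(\ell-1)\gamma$. For $(I,J)=(i,j)$, substituting $\langle u,x\rangle=z\pm\gamma x_i$ gives $p=b_{ij}\pm2\gamma h_{ij}$, where
$$b_{ij}=1-x_jz+a\,yx_j(1-z^2-\gamma^2),\qquad h_{ij}=-\tfrac12\,x_ix_j(1+2a\,yz).$$
The function $b_{ij}$ is an average of two densities, and $b_{ij}\ge1-\beta$ with $\beta=(\ell-1)\gamma+a$. Also $|h_{ij}|\le1$ and $\beta+2\gamma\le1$. Under $U$, the pair $(y,z)$ is independent of the coordinates of $x$ outside the support of $u'$. Hence the $h_{ij}$ have mean zero and are pairwise orthogonal.

Lemma 2, with $2\gamma$ in place of $\gamma$, bounds the average distance between the views under the two signs by
$$2n\gamma\Big(\frac{\sqrt8\,\bar\epsilon}{d}+2\delta\Big)+\frac{(\ell+1)\gamma+a}{\tau}\le6\gamma L'+\frac14=\frac12 .$$
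By (1) and (2), the average risk over this finite family is at least
$$\frac{\sqrt\ell\,a\gamma}{2}=\frac{\tau\sqrt\ell}{192L'}\ge\frac{\tau\sqrt k}{333L'},$$
so some member has at least this risk. Under the asymptotic conditions of the theorem, $L'=O(n\epsilon/d)$. ∎

### B.2 Proof of Corollary 1

For $k=1$, Theorem 1 has $L=O(1+n\epsilon/\sqrt d)$, which gives the claim. For $k\ge2$, apply Theorem 2 with sparsity $2$, using $\widetilde\Theta_2\subseteq\widetilde\Theta_k$. Then $L'=O(1+n\epsilon/d)$, so the error is $\Omega(\min\{1,d/(n\epsilon)\})$. The claim follows because $d\ge\sqrt{dk}$. ∎
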